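# On very long steps in the V-space: O(log log(1/ε)) iterations for random semidefinite programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sturm and Zhang showed that long step path following with the V-space direction reduces the duality gap by a factor $\epsilon$ in $O(n\log(1/\epsilon))$ iterations, where $n$ is the matrix order. We keep their Newton system, but form it at a predicted scaling matrix and take full steps. We prove that the resulting interior point method needs only $O(\log\log(1/\epsilon))$ iterations, with a constant independent of $n$, on two models of random problems. Both have Gaussian constraints whose number is proportional to $n^2$. In the first model the optimal pair is prescribed, subject to conditions on its rank and spectrum. In the second the identity pair is feasible and the constraint subspace is uniformly distributed. The bound holds with high probability for large $n$, for all $\epsilon\le 1/2$ at once, provided that a step parameter lies below a constant determined by the model.

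**Key words.** semidefinite programming, V-space, long steps, probabilistic analysis, superlinear convergence.

## 1. Introduction

Monteiro [15] proved an $O(n^{1.5}\log(1/\epsilon))$ iteration bound for long step path following in semidefinite programming. Sturm and Zhang [17] lowered it to $O(n\log(1/\epsilon))$ by means of the V-space direction, and Li and Terlaky [12] reached $O(\sqrt n\log(1/\epsilon))$ in another wide neighborhood. Observed iteration counts, however, hardly depend on $n$. For linear programming, Mizuno, Todd and Ye [14] anticipated a logarithmic dependence, under a probabilistic assumption on the iterates that is heuristic (see the discussion in [8]). The rigorous analyses of random linear programs in [3, 20] give bounds that grow like a power of $n$. Superlinear convergence is known for semidefinite programming [13], but it is an asymptotic statement about a fixed instance, and its onset may depend on $n$.

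We show that on random problems the duality gap can be driven down doubly exponentially, from the first iteration on and uniformly in $n$. Our method solves one Newton system per iteration. With high probability, all its iterates are positive definite and satisfy
$$\lambda_i(X_kZ_k)\in[(1-h)\nu_k^2,\ \nu_k^2],\qquad \nu_k=\exp(1-(1+h)^k),$$
where $h>0$ does not depend on $n$ (Theorems 3.1 and 4.1). In particular, any inverse polynomial accuracy costs $O(\log\log n)$ iterations. We know of no earlier doubly logarithmic bound that is uniform in $n$.

The result is restricted to the two Gaussian models of Section 1.1, to large $n$ and to exact arithmetic, and we do not estimate $h$ numerically. The method is not the unchanged algorithm of [17]. Its feasible iterates lie in the wide neighborhood, but the segments between them need not.

We start from two features of [17]. First, the factor $n$ enters there when a spectral norm is bounded by a Frobenius norm. Second, a full V-space step depends on the current iterate only through its scaling matrix, so we are free to use a better one. We shall see that for one computable number $\sigma$, the matrix $\sigma X-Z$ moves much less in spectral norm than the step would suggest. This matrix predicts the scaling at a distant target.

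Several ingredients are borrowed. A Newton system that depends on the scaling alone is used by Permenter [16]. Our update can be read as a smoothing Newton step in the sense of Chen and Tseng [6]. The number $\sigma$ plays the role of the Onsager coefficient in message passing [7], and we identify it by a Stein formula, as is done in statistics [5]. Lemma 3.2 is a local form of an exponential inequality from Gaussian analysis [19]. Section 4 is related to the integral geometry of Amelunxen and Bürgisser [2].

**Notation.** The space $\mathcal S$ of symmetric $n\times n$ matrices has dimension $N=n(n+1)/2$ and inner product $X\bullet Y=\operatorname{tr}X^{T}Y$. We write $\|\cdot\|$ for Euclidean, spectral and operator norms, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_1$ for the trace norm. The *normalized* Schatten norms are $|M|_p=(n^{-1}\operatorname{tr}(M^TM)^{p/2})^{1/p}$, and $|M|=|M|_2$. They satisfy Hölder's inequality, and $|M|\le\|M\|\le\sqrt n\,|M|$. We put $\langle X,Y\rangle=X\bullet Y/n$. For $W\succ0$, the operator $M\mapsto WMW$ is denoted by $\mathcal W$. Finally, $\Lambda_{XZ}$ is the diagonal matrix of eigenvalues of $XZ$.

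### 1.1. Problem statement

Let $\mathcal A:\mathcal S\to\mathbb R^m$ be linear, let $L=\ker\mathcal A$, and let $\Pi$ be the orthogonal projection onto $L$. We consider
$$\min\{C\bullet X\mid \mathcal AX=b,\ X\succeq0\},\qquad \max\{b^Ty\mid Z=C-\mathcal A^Ty\succeq0\}.$$
The wide neighborhood $\mathcal N(\theta)$ consists of the feasible pairs with $\lambda_{\min}(XZ)\ge\theta^2\langle X,Z\rangle$. In both of our models, the matrix of $\mathcal A$ in an orthonormal basis has independent $\mathrm N(0,1/N)$ entries.

**Planted model.** Fix $\kappa\ge1$ and $\beta\in(0,1]$. Let $X^*,Z^*\succeq0$ be deterministic, with $X^*Z^*=0$ and $r=\operatorname{rank}X^*$, such that

- **(A1)** $\|X^*\|,\|Z^*\|\le\kappa$, and for each $t>0$ at most $\kappa t^\beta n$ eigenvalues of $X^*+Z^*$ are $\le t$;
- **(A2)** $\frac{r(r+1)}2+\frac{n^2}{\kappa}\le m\le N-\frac{(n-r)(n-r+1)}2-\frac{n^2}\kappa$.

Let $b=\mathcal AX^*$ and $C\in Z^*+L^\perp$. Condition (A2) is the rank condition for nondegeneracy [1], with a margin. Condition (A1) allows the smallest eigenvalue of $X^*+Z^*$ to vanish as $n\to\infty$. No feasible point is given to the algorithm.

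**Uniform model.** Fix $\delta>0$, let $\delta N\le m\le(1-\delta)N$, and let $b=\mathcal AI$ and $C=I$. This is a semidefinite analogue of a model of Todd [18]. Every problem with a given central point can be brought to this form by the symmetric primal-dual transformation and a rescaling. It is then determined by $L$, which in this model is uniformly distributed.

### 1.2. The V-space step

Given $X,Z\succ0$, let $W\succ0$ solve $WZW=X$, and put $S=W^{1/2}$ and $V=SZS$. The direction of [17] towards the $\nu^2$-center satisfies $D_x+D_z=\nu I-V$. The full step gives $X^+=X+2SD_xS$ and $Z^+=Z+2S^{-1}D_zS^{-1}$. Hence $V$ cancels:
$$X^++WZ^+W=2\nu W. \tag{1}$$
For *any* $W\succ0$ and surjective $\mathcal A$, equation (1) and the linear constraints have a unique solution. It can be written as
$$X^+=\nu S(I+E)S,\qquad Z^+=\nu S^{-1}(I-E)S^{-1} \tag{2}$$
with $E\in\mathcal S$. Thus $X^+Z^+$ is similar to $\nu^2(I-E^2)$, and the step is interior exactly when $\|E\|<1$.

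### 1.3. Predicted scalings

For $\tau,\nu>0$ and $Y\in\mathcal S$, the equation $\nu(\tau W-W^{-1})=Y$ has a unique solution $W\succ0$. It is given by
$$\Phi_\nu(Y):=(\nu W,\nu W^{-1})=\Big(\frac{(Y^2+4\tau\nu^2I)^{1/2}+Y}{2\tau},\ \frac{(Y^2+4\tau\nu^2I)^{1/2}-Y}{2}\Big).$$
The derivative of $Y\mapsto\nu W$ is $J/\tau$, where $J=\tau\mathcal W(I+\tau\mathcal W)^{-1}$. We also define
$$\sigma(W)=N^{-1}\operatorname{tr}(\mathcal A\mathcal W\mathcal A^T)^{-1}.$$

**Algorithm 1.** Parameters $h\in(0,1)$ and $\epsilon\in(0,1/2]$. Put $\nu_k=\exp(1-(1+h)^k)$ and $s_k=\max\{0,2\nu_k^2-1\}$.

**Step 0** Set $X_0=Z_0=W_0=I$ and $k=1$.

**Step 1** Let $\tau_k$ be $\sigma_{k-1}:=\sigma(W_{k-1})$, rounded up to a multiple of $h\nu_k$.

**Step 2** Let $W_k\succ0$ solve $\nu_k(\tau_kW_k-W_k^{-1})=\tau_kX_{k-1}-Z_{k-1}$.

**Step 3** Solve
$$\mathcal AX_k=(1-s_k)b+s_k\mathcal AI,\qquad Z_k\in(1-s_k)C+s_kI+L^\perp,\qquad X_k+W_kZ_kW_k=2\nu_kW_k.$$

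**Step 4** Stop if $\nu_k^2\le\epsilon$. Otherwise increase $k$ by one and go to Step 1.

An iteration requires one eigenvalue decomposition and the inversion of the usual $m\times m$ Schur complement. We analyze the infinite sequence obtained by ignoring the stopping test. The matrix $E$ of (2) in iteration $k$ is called $E_k$, and $E_0=0$.

## 2. Analysis in the Frobenius norm

This section is deterministic. We assume that $X^*,Z^*$ satisfy (A1) and (A2), that $b=\mathcal AX^*$ and $C\in Z^*+L^\perp$, and that for some $K\ge1$:

**(R)** The singular values of $\mathcal A$ lie in $[1/K,K]$. Moreover, $|P|\le K|Z^*P|_1$ for $P\in L$, and $|Q|\le K|X^*Q|_1$ for $Q\in L^\perp$.

The constants in $\lesssim$ and $\asymp$ depend only on $\kappa,\beta,K$, and never on $h,n,k$. We put $\omega=\beta/8$ and take $h\le\omega/8$ sufficiently small in terms of $\kappa,\beta,K$. When iteration $k$ is discussed, we write $\nu=\nu_k$ and $u=\nu_{k-1}$. Then
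$$\frac u\nu=\Big(\frac eu\Big)^h,\quad u\le2\sqrt\nu,\quad u-\nu\le hu\log\frac eu,\quad s_k\le\nu^2,\quad |s_k-s_{k-1}|\lesssim h\nu^2. \tag{3}$$
We decompose the iterates as
$$X_k=X^*+s_k(I-X^*)+P_k,\qquad Z_k=Z^*+s_k(I-Z^*)+Q_k,$$
with $P_k\in L$ and $Q_k=\mathcal A^T\eta_k$. Note that $P_0=Q_0=0$.

The first lemma says that distances in the V-space control Euclidean distances.

**Lemma 2.1.** *Let $X,Z\succ0$ and $(\hat X,\hat Z)=\Phi_\nu(\tau X-Z)$. Then*
$$\sqrt\tau\,|X-\hat X|=|Z-\hat Z|/\sqrt\tau\le|\Lambda_{XZ}^{1/2}-\nu I|.$$

**Proof:** We have $\tau(X-\hat X)=Z-\hat Z$. With $\hat X=\nu W$, this gives
$$\tau|X-\hat X|^2=\langle X,Z\rangle+\nu^2-\nu\big(|W^{-1/2}X^{1/2}|^2+|W^{1/2}Z^{1/2}|^2\big).$$
By Hölder's inequality, the bracket is at least $2|X^{1/2}Z^{1/2}|_1=2n^{-1}\operatorname{tr}\Lambda_{XZ}^{1/2}$. □

**Lemma 2.2.** *There is $K_0\lesssim1$ such that $|X_k-X^*|+|Z_k-Z^*|\le K_0\nu_k$ whenever $\|E_k\|<1$.*

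**Proof:** Put $X'=X_k-P_k$ and $Z'=Z_k-Q_k$. Since $P_k\perp Q_k$,
$$\langle X_k,Z'\rangle+\langle X',Z_k\rangle=\langle X_k,Z_k\rangle+\langle X',Z'\rangle\lesssim\nu^2.$$
As $Z'\succeq Z^*/\kappa$ and $X'\succeq0$, we get $\langle X_k,Z^*\rangle\lesssim\nu^2$. Hence
$$|Z^*X_k|_1\le\sqrt\kappa\,|Z^{*1/2}X_k^{1/2}|\,|X_k^{1/2}|\lesssim\nu|X_k|^{1/2}.$$
Now $Z^*P_k=Z^*X_k-s_kZ^*$, so (R) yields $|P_k|\lesssim\nu(1+|P_k|)^{1/2}$. Thus $|P_k|\lesssim\nu$. The dual estimate is symmetric. □

For $\nu\le1$, we call $W\succ0$ *$\nu$-admissible* if
$$|\nu W-X^*|+|\nu W^{-1}-Z^*|\le(2K_0+2\kappa)\sqrt\nu.$$

**Lemma 2.3.** *Let $W=S^2$ and $W'=S'^2$ be $\nu$-admissible, with $S,S'\succ0$. For $P,Q\in\mathcal S$, put $\bar P=S^{-1}PS'^{-1}$, $\bar Q=SQS'$ and $\rho=|(I-\Pi)P|+|\Pi Q|$. Then*
$$|P|+|Q|+|\bar P|+|\bar Q|\lesssim|\bar P+\bar Q|+\rho.$$

**Proof:** Let $\hat Z=\nu W^{-1}$. We claim that $|M|\lesssim|\hat ZM|_1$ for $M\in L$. If $\nu$ is below a suitable constant, this follows from (R) and $|(\hat Z-Z^*)M|_1\lesssim\sqrt\nu\,|M|$. Otherwise $|\hat Z^{-1}|=|\nu W|/\nu^2\lesssim1$. Then (R) and Hölder's inequality, which is valid for all positive exponents, give
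$$|M|^2\lesssim|M|_1^2\le|M|_{2/3}|M|\le|\hat Z^{-1}|\,|\hat ZM|_1\,|M|.$$
This proves the claim.

Next, $\hat ZP=\nu S^{-1}\bar PS'$, so
$$|\hat ZP|_1\le|\nu W^{-1}|^{1/2}\,|\bar P|\,|\nu W'|^{1/2}\lesssim|\bar P|.$$
The claim with $M=\Pi P$ gives $|P|\lesssim|\bar P|+\rho$. Likewise $|Q|\lesssim|\bar Q|+\rho$. Finally, $\langle\bar P,\bar Q\rangle=\langle P,Q\rangle\ge-\rho(|P|+|Q|)$, whence
$$|\bar P|^2+|\bar Q|^2\le|\bar P+\bar Q|^2+2\rho(|P|+|Q|).$$
The three inequalities imply the lemma. □

**Lemma 2.4.** *If $W$ is $\nu$-admissible, then $(\mathcal A\mathcal W\mathcal A^T)^{-1}$ and $\mathcal W\mathcal A^T(\mathcal A\mathcal W\mathcal A^T)^{-1}$ have norm $\lesssim1$, and $\sigma(W)\asymp1$.*

**Proof:** Apply Lemma 2.3 with $W'=W$, $Q=\mathcal A^T(\mathcal A\mathcal W\mathcal A^T)^{-1}\xi$ and $P=-\mathcal WQ$. This gives the norm bounds, and $\sigma(W)\lesssim1$.

For the lower bound, fix a small constant $\zeta>0$. All but $\zeta n$ eigenvalues $w_i$ of $W$ are $\lesssim1/\nu$. If $\nu$ is below a suitable constant, then (A1) and the Hoffman–Wielandt inequality show that at least $n-r-2\zeta n$ of them are $\lesssim\nu$. Otherwise $1/\nu\lesssim1$.

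The eigenvalues of $\mathcal W$ are the products $w_iw_j$, $i\le j$. In either case, all but $r(r+1)/2+5\zeta n^2$ of them are $\lesssim1$. For $\zeta=1/(10\kappa)$, condition (A2) shows that their joint eigenspace meets $L^\perp$ in dimension at least $n^2/(2\kappa)$. Hence $\mathcal A\mathcal W\mathcal A^T$ has that many eigenvalues $\lesssim1$, and $\sigma(W)\gtrsim1$. □

We call iteration $j$ *good* if $W_j$ is $\nu_j$-admissible and
$$\|E_j\|\le h^{1/2}\nu_j^{\omega},\qquad |E_j|\le h^{1/2}\nu_j^{3\omega}.$$
Iteration 0 is good.

**Lemma 2.5.** *Suppose that iterations $0,\dots,k-1$ are good. Then $\tau_k\asymp1$, the matrix $W_k$ is $\nu$-admissible, and*

1. $|X_k-\nu W_k|+|Z_k-\nu W_k^{-1}|+|X_k-X_{k-1}|+|Z_k-Z_{k-1}|+\nu|E_k|\lesssim h\nu^{1+3\omega}$;
2. $|P_k|+|Q_k|\lesssim\nu^{1+3\omega}$;
3. $|\sigma_k-\sigma_{k-1}|\lesssim hu^{3\omega}$.

**Proof:** Lemma 2.4 gives $\tau:=\tau_k\asymp1$. Put $Y=\tau X_{k-1}-Z_{k-1}$, $Y^*=\tau X^*-Z^*$, and
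$$\psi_t(Y)=|t(Y^2+t^2I)^{-1/2}|.$$
By (A1), $\psi_t(Y^*)^2\lesssim\int_0^1(t/\sqrt x)^\beta dx\lesssim t^{8\omega}$. Scalar Lipschitz functions are Lipschitz in the Frobenius norm, so
$$\psi_t(Y)\lesssim t^{4\omega}+|Y-Y^*|/t. \tag{4}$$

Write $\Phi_u(Y)=(u\hat W,u\hat W^{-1})$. Since $|E_{k-1}^2|\le hu^{4\omega}$, Lemma 2.1 places this pair within $O(hu^{1+4\omega})$ of $(X_{k-1},Z_{k-1})$. By Lemma 2.2, $\hat W$ is $u$-admissible.

Let $W^*\succ0$ solve $u(W^*-W^{*-1})=X^*-Z^*$. Then $|uW^*-X^*|$ and $|uW^{*-1}-Z^*|$ are at most $u$, so $W^*$ is $u$-admissible. By (A1), they are also $\lesssim u^{1+4\omega}$. Apply Lemma 2.3 to $\hat W$ and $W^*$, with $P=u(\hat W-W^*)$ and $Q=u(\hat W^{-1}-W^{*-1})$. Here $\bar P+\bar Q=0$ and $\rho\lesssim u^{1+4\omega}$. We obtain
$$|X_{k-1}-X^*|+|Z_{k-1}-Z^*|\lesssim u^{1+4\omega}. \tag{5}$$

By (4), $\psi_t(Y)\le\psi_u(Y)\lesssim u^{4\omega}$ for $t\le u$. As $|\partial_t\Phi_t(Y)|\lesssim\psi_t(Y)$, it follows from (3) that
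$$|X_{k-1}-\nu W_k|+|Z_{k-1}-\nu W_k^{-1}|\lesssim hu^{1+4\omega}\log(e/u)\lesssim h\nu^{1+3\omega}.$$
Together with Lemma 2.2, this shows that $W_k$ is $\nu$-admissible. Now apply Lemma 2.3 with $W=W'=W_k$, $P=X_k-\nu W_k$ and $Q=Z_k-\nu W_k^{-1}$. We have $\bar P=-\bar Q=\nu E_k$ and $\rho\lesssim h\nu^{1+3\omega}$. This proves part 1, and part 2 follows from (5).

For part 3, let $J$ and $J'$ be the operators of Section 1.3 for $W_k$ and $W_{k-1}$, both formed with $\tau$. Then
$$\tau(\mathcal W_k-\mathcal W_{k-1})=(I+\tau\mathcal W_k)(J-J')(I+\tau\mathcal W_{k-1}).$$
The resolvent identity and Lemma 2.4 give $|\sigma_k-\sigma_{k-1}|\lesssim\|J-J'\|_F/n$.

In an eigenbasis of $Y$, the operator $J$ multiplies entry $(i,j)$ by $\varphi_\nu(y_i,y_j)$, where
$$\varphi_t(y,y')=\frac12+\frac{y+y'}{2\big(\sqrt{y^2+4\tau t^2}+\sqrt{y'^2+4\tau t^2}\big)}.$$
In the same way, $J'$ is given by $\varphi_u$ and $Y'=u(\tau W_{k-1}-W_{k-1}^{-1})$. Part 1 for iteration $k-1$ gives $|Y-Y'|\lesssim hu^{1+3\omega}$; for $k=1$ we have $Y=Y'$.

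The function $\varphi_u$ is $O(1/u)$-Lipschitz. Let $e_i$ and $e'_i$ be the eigenvectors of $Y$ and $Y'$. Replacing $Y'$ by $Y$ changes the operator by a squared Frobenius norm of at most
$$\sum_{i,j,i',j'}\big(\varphi_u(y_i,y_j)-\varphi_u(y'_{i'},y'_{j'})\big)^2(e_i^Te'_{i'})^2(e_j^Te'_{j'})^2\lesssim n^2|Y-Y'|^2/u^2.$$
Moreover, $|\partial_t\varphi_t|\lesssim t(y^2+t^2)^{-1/2}(y'^2+t^2)^{-1/2}$. Therefore
$$\|J-J'\|_F/n\lesssim hu^{3\omega}+\int_\nu^u\psi_t(Y)^2\,\frac{dt}t\lesssim hu^{3\omega}.\qquad\square$$

## 3. Analysis in the spectral norm

We now work in the planted model. From here on, $n$ is sufficiently large in terms of $h$ and the model parameters.

**Lemma 3.1.** *There are $K$ and $c>0$, depending on $\kappa,\beta$, such that (R) holds with probability at least $1-e^{-cn^2}$.*

**Proof:** The singular value bounds are the standard ones for a Gaussian matrix with $m/N$ bounded away from 1.

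Gordon's theorem [10] and Gaussian concentration give the following. A uniform subspace of codimension $d$ meets a closed set of unit vectors, of Gaussian width $w<\sqrt{d-1}$, with probability at most $\exp(-(\sqrt{d-1}-w)^2/2)$.

Let $\mathcal T\subset\mathcal S$ be a subspace, and let $G$ be standard Gaussian in $\mathcal S$. We have $\mathbb E\|G\|\le2\sqrt n$, and by Jensen's inequality the same holds for the projection of $G$ onto $\mathcal T^\perp$. Hence the matrices with $\|P\|_F=1$ that lie within trace distance $c'\sqrt n$ of $\mathcal T$ form a set of width
$$w\le\sqrt{\dim\mathcal T}+2c'n. \tag{6}$$

Let $\mathcal T$ consist of the matrices supported on the span of the eigenvectors of $Z^*$ with eigenvalues $\le t$. By (A1) and (A2), $\dim\mathcal T\le m-n^2/(2\kappa)$ for a small constant $t$. The trace distance from any $P$ to $\mathcal T$ is at most $2\|Z^*P\|_1/t$. Choosing $c'$ small in (6) proves the condition on $L$. The condition on $L^\perp$ is symmetric. □

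**Lemma 3.2.** *Let $g\sim\mathrm N(0,I_d/N)$, let $\Omega\subset\mathbb R^d$ be a Borel set, and let $\lambda$ be a $C^1$ vector field near $\Omega$. Suppose that the restriction of $\lambda$ to $\Omega$ is $n\alpha$-Lipschitz, and that on $\Omega$*
$$\|\lambda\|\le\sqrt n\,\alpha,\qquad\|\nabla\lambda\|\le n\alpha,\qquad\|\nabla\lambda\|_F\le n^{3/2}\alpha.$$
*Then $\Pr\{g\in\Omega,\ |g^T\lambda-N^{-1}\operatorname{div}\lambda|>20\alpha\}\le2e^{-4n}$.*

**Proof:** Put $t=1/(2n\alpha)$. The map $g\mapsto g-t\lambda(g)$ is injective on $\Omega$. The power series of the logarithm gives
$$\log\det(I-t\nabla\lambda)\ge-t\operatorname{div}\lambda-t^2\|\nabla\lambda\|_F^2.$$
The image of $\Omega$ has Gaussian measure at most one. Changing variables, we find
$$1\ge\mathbb E\,1_\Omega\,e^{Ntg^T\lambda-Nt^2\|\lambda\|^2/2}\det(I-t\nabla\lambda)\ge e^{-3n/8}\,\mathbb E\,1_\Omega\,e^{Nt(g^T\lambda-N^{-1}\operatorname{div}\lambda)}.$$
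Since $Nt\ge n/(4\alpha)$, Markov's inequality bounds the upper tail. For the lower tail, use $-\lambda$. □

We call $k$ *early* if $\nu_k^\omega\ge n^{-1/4}$. An early iteration $j$ is *very good* if it is good and
$$\|P_j\|+\|Q_j\|\le h^{-1/4}\nu_j.$$
Let $\mathcal G_k$ be the event that (R) holds and iterations $0,\dots,k-1$ are very good. The next lemma is the cancellation on which the method rests.

**Lemma 3.3.** *With probability at least $1-e^{-3n/2}$, the following holds for every early $k\ge1$ for which $\mathcal G_k$ occurs:*
$$\|(Q_k-\sigma_kP_k)-(Q_{k-1}-\sigma_{k-1}P_{k-1})\|\lesssim h^{3/4}\nu^{1+\omega}, \tag{7}$$
$$\|Q_k-\sigma_kP_k\|\lesssim\nu^{1+\omega}. \tag{8}$$

**Proof:** Fix an early $k$, values of $\tau_1,\dots,\tau_k$, and $U=vv^T$ with $\|v\|=1$. With these values frozen, and with $b=\mathcal AX^*$ and $C=Z^*$, Steps 2 and 3 define smooth functions of the surjective map $\mathcal A$.

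Condition on the restriction of $\mathcal A$ to $U^\perp$. The remaining randomness is $g=\mathcal AU\sim\mathrm N(0,I_m/N)$, and $g^T\eta_j=U\bullet Q_j$. Let $\Omega$ be the set of $g$ for which $\mathcal G_k$ occurs and Step 1 selects the frozen values. Put $\alpha=h^{3/4}\nu^{1+\omega}$.

On $\Omega$, Lemma 2.5 and (3) give, for $i\in\{k-1,k\}$ with $i\ge1$ and for $j\le k$,
$$\nu_{i-1}|E_i|\lesssim h^{1/4}\alpha,\qquad h^{-1/4}u\le\sqrt n\,\alpha,\qquad \|P_i\|\lesssim\sqrt n\,\alpha,\qquad\|P_j\|_F+\|\eta_j\|\lesssim\sqrt n\,\nu_j. \tag{9}$$
The second inequality uses $u/\nu^{1+\omega}\lesssim n^{3/8}$, which holds because $k$ is early. The third uses $\|P_k\|\le\|P_{k-1}\|+\sqrt n\,|P_k-P_{k-1}|$. For $1\le j<k$ we also have
$$\|E_j\|\lesssim h^{1/2}\nu_j/\nu_{j-1}. \tag{10}$$

*Lipschitz bound.* Take $g$ and $g'=g+\xi$ in $\Omega$, and mark the quantities at $g'$ by primes. Put $D_j=\|P_j-P_j'\|_F+\|Q_j-Q_j'\|_F$. In iteration $j$, let $S=W_j^{1/2}$, $S'=W_j'^{1/2}$ and $F=SS'^{-1}-S^{-1}S'$. Step 2 gives
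$$\nu_j(\tau_jSFS'+S^{-1}FS'^{-1})=\tau_j(P_{j-1}-P'_{j-1})-(Q_{j-1}-Q'_{j-1}). \tag{11}$$
In the eigenbases of $S$ and $S'$, the left side multiplies each entry of $F$ by at least $2\nu_j\sqrt{\tau_j}$. Thus $\nu_j\|F\|_F\lesssim D_{j-1}$. From (2) we get
$$S^{-1}(P_j-P_j')S'^{-1}+S(Q_j-Q_j')S'=\nu_j(E_jF+FE_j'). \tag{12}$$
The constraints give
$$\mathcal A(P_j-P_j')=(U\bullet P_j')\,\xi,\qquad Q_j-Q_j'=\mathcal A^T(\eta_j-\eta_j')-(\xi^T\eta_j')\,U. \tag{13}$$
Lemma 2.3 therefore yields
$$D_j+\|\eta_j-\eta_j'\|\lesssim(\|E_j\|+\|E_j'\|)D_{j-1}+\sqrt n\,\nu_j\|\xi\|.$$
By (10) and induction, the left side is $\lesssim\sqrt n\,\nu_j\|\xi\|$ for $j<k$. By (9) and $\|E_k\|\le\sqrt n\,|E_k|$, both $\eta_{k-1}$ and $\eta_k$ are then $O(n\alpha)$-Lipschitz on $\Omega$.

*Derivatives.* The derivatives in a direction $\xi$ satisfy (11) and (12) with $S'=S$ and $E_j'=E_j$. In place of (13) they satisfy
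$$\mathcal A\dot P_j=-(U\bullet P_j)\xi,\qquad\dot Q_j=\mathcal A^T\dot\eta_j+(\xi^T\eta_j)U.$$
Regard $(U\bullet P_j)\xi$ and $(\xi^T\eta_j)U$ as inputs to this linear recursion. By superposition,
$$\nabla\eta_i=\sum_{j=1}^i(U\bullet P_j)B_{ij}+\sum_{j=1}^ic_{ij}\eta_j^T, \tag{14}$$
with $m\times m$ matrices $B_{ij}$ and vectors $c_{ij}$. Here $B_{ii}=(\mathcal A\mathcal W_i\mathcal A^T)^{-1}$, and $\|B_{ii}\|+\|c_{ii}\|\lesssim1$.

Let $j<i$. By Lemma 2.3 and (10), the map from the inputs of iteration $j$ to the matrix $\nu_iF$ of iteration $i$ has norm $\lesssim2^{j-i}\nu_{i-1}/\nu_j$. It is followed by $F\mapsto E_iF+FE_i$, and then by a map of norm $\lesssim1$. The middle map has norm at most $2\sqrt n\,|E_i|$ and trace norm at most $2N|E_i|$. So (9) gives
$$\nu_j(\|B_{ij}\|+\|c_{ij}\|)\lesssim2^{j-i}h^{1/4}\sqrt n\,\alpha,\qquad\nu_j|\operatorname{tr}B_{ij}|\lesssim2^{j-i}h^{1/4}N\alpha.$$
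Recall that $|U\bullet P_j|\le h^{-1/4}\nu_j$ for $j<k$. Hence the first sum in (14) has spectral norm $\lesssim\sqrt n\,\alpha$, and the second has trace norm $\lesssim n\alpha$. Consequently, for $i\in\{k-1,k\}$,
$$\|\nabla\eta_i\|\lesssim n\alpha,\qquad\|\nabla\eta_i\|_F\lesssim n^{3/2}\alpha,\qquad|N^{-1}\operatorname{div}\eta_i-\sigma_i\,U\bullet P_i|\lesssim\alpha.$$
For $i=0$ these bounds are trivial.

*Conclusion.* By Lemma 2.5, $\|\eta_k-\eta_{k-1}\|\lesssim\sqrt n\,\alpha$ and $\|\eta_k\|\lesssim\sqrt n\,\nu^{1+\omega}$. Apply Lemma 3.2 to $\eta_k-\eta_{k-1}$ at scale $O(\alpha)$, and to $\eta_k$ at scale $O(\nu^{1+\omega})$. This bounds the inner products of $U$ with the matrices in (7) and (8), outside an event of probability $4e^{-4n}$.

Let $v$ range over a $1/4$-net of the unit sphere with at most $9^n$ points. There are $O_h(\log\log n)$ early indices, and each early $\tau_j$ has $O_h(n^{1/(4\omega)})$ possible values on $\mathcal G_k$. So the number of choices of $k,\tau_1,\dots,\tau_k$ is $e^{o(n)}$. A union bound finishes the proof. □

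**Lemma 3.4.** *If $k$ is early, $\mathcal G_k$ occurs, and (7) and (8) hold, then iteration $k$ is very good.*

**Proof:** In view of Lemma 2.5, only the spectral norm bounds remain to be shown. Write $\tau=\tau_k$, $S=W_k^{1/2}$, $Y_j=\tau X_j-Z_j$, $Y^*=\tau X^*-Z^*$ and $M=\|P_k\|$. We have $|\tau-\sigma_{k-1}|\le h\nu$ and $|\tau-\sigma_k|\lesssim hu^{3\omega}$. Thus (7), (8) and (3) imply
$$\|Y_k-Y_{k-1}\|\lesssim h^{3/4}\nu^{1+\omega}+hu^{3\omega}M,\qquad\|Y_k-Y^*\|\lesssim\nu^{1+\omega}+hu^{3\omega}M. \tag{15}$$

We need two multiplier bounds. Let $H\in\mathcal S$ have eigenvalues $H_i$, and work in its eigenbasis. Multiplying the entries of a matrix $T$ by $\operatorname{sech}\frac{H_i+H_j}2$ or by $\tanh\frac{H_i+H_j}2$ gives, respectively,
$$\int_{\mathbb R}\frac{e^{\mathrm ixH}Te^{\mathrm ixH}}{\cosh\pi x}\,dx\qquad\text{and}\qquad\int_{\mathbb R}\frac{e^{\mathrm ixH}Te^{\mathrm ixH}-T}{\mathrm i\sinh\pi x}\,dx.$$
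These matrices have spectral norm at most $\|T\|$ and $\|H\|\,\|T\|$.

Take $H=\log(\sqrt\tau\,W_k)$. By (2) and Step 2,
$$Y_k-Y_{k-1}=\nu(\tau SE_kS+S^{-1}E_kS^{-1}).$$
The first multiplier bound therefore gives
$$\|E_k\|\le\|Y_k-Y_{k-1}\|/(2\nu\sqrt\tau). \tag{16}$$
The same identity shows that $X_k-\nu W_k=J(Y_k-Y_{k-1})/\tau$.

The operator $J$ multiplies entries by $\frac12(1+\tanh\frac{H_i+H_j}2)$, where $H=\operatorname{arsinh}(Y/(2\nu\sqrt\tau))$. On the segment from $Y^*$ to $Y_{k-1}$ we have $\|Y\|\lesssim h^{-1/4}$. There, $J$ increases spectral norms by a factor $\lesssim\ell:=\log(e/(h\nu))$.

Integrate $J/\tau$ along this segment, and note that $\Phi_\nu(Y^*)$ is within $O(\nu)$ of $(X^*,Z^*)$ in spectral norm. With (15), we obtain
$$M\lesssim\nu+\ell\big(\|Y_{k-1}-Y^*\|+\|Y_k-Y_{k-1}\|\big)\lesssim\nu+\ell\nu^{1+\omega}+\ell hu^{3\omega}M.$$
Since $\ell hu^{3\omega}\lesssim h\log(e/h)$, the last term can be absorbed. Thus $M\lesssim\nu\log(e/h)$, and by (8) the same bound holds for $\|Q_k\|$. Now (15) and (16) give $\|E_k\|\lesssim h^{3/4}\nu^\omega$. For small $h$, these are the required estimates. □

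We can now prove the first main result.

**Theorem 3.1.** *For each $\kappa,\beta$ there is $h_0>0$ with the following property. Let $h\in(0,h_0]$ and $n\ge n_0(h,\kappa,\beta)$. In the planted model, with probability at least $1-e^{-n}$, every iterate of Algorithm 1 satisfies*
$$X_k,Z_k\succ0,\qquad(1-h)\nu_k^2I\preceq\Lambda_{X_kZ_k}\preceq\nu_k^2I. \tag{17}$$
*On this event, for every $\epsilon\in(0,1/2]$, the algorithm stops after*
$$\Big\lceil\frac{\log(1+\frac12\log(1/\epsilon))}{\log(1+h)}\Big\rceil$$
*iterations. It returns a strictly feasible pair in $\mathcal N(\sqrt{1-h})$ with $X\bullet Z\le\epsilon\,X_0\bullet Z_0$.*

**Proof:** Assume that the events of Lemmas 3.1 and 3.3 occur. By Lemma 3.4 and induction, all early iterations are very good. If $k$ is not early and the preceding iterations are good, then Lemma 2.5 gives
$$\|E_k\|\le\sqrt n\,|E_k|\lesssim h\sqrt n\,\nu^{3\omega}\le h\nu^\omega.$$
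So iteration $k$ is good as well. Hence all iterations are good, and (17) follows from (2). The remaining claims hold because $\nu_k^2\le\epsilon$ implies $s_k=0$. □

## 4. The uniform model

In this model the optimal pair depends on $\mathcal A$, and we shall condition on it. An optimal pair exists, since $(I,I)$ is strictly feasible. It has the form $(X^*,Z^*)=(Y_+,Y_-)$, where $Y=X^*-Z^*$ and $Y_\pm\succeq0$ are the positive and negative parts of $Y$. Put $p=Y_+-I$ and $q=Y_--I$. Then
$$\mathcal Ap=0,\qquad\mathcal A^Ty=q\ \text{ for some }y,\qquad \|Y\|_1=n,$$
the last equation being equivalent to $p\bullet q=0$.

Let $\Pr_{Y,y}$ be the Gaussian law of $\mathcal A$ conditioned on the first two equations. Choose an orthonormal basis of $\mathbb R^m$ that begins with $y/\|y\|$. Under this law, the first row of $\mathcal A$ is $q/\|y\|$, and the other rows are independent Gaussian vectors in $p^\perp$.

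**Lemma 4.1.** *Suppose that $(Y_+,Y_-)$ satisfies (A1) and (A2), and that $\|y\|\asymp\sqrt n$. Then the conclusion of Theorem 3.1 holds under $\Pr_{Y,y}$, with constants that may also depend on the bounds for $\|y\|/\sqrt n$.*

**Proof:** By (A2), both $r$ and $n-r$ are $\gtrsim n$. Hence $\|p\|,\|q\|\lesssim1$ and $|p|,|q|\asymp1$. Put $\hat p=p/\|p\|_F$. The distribution of $\mathcal A$ was used only in Lemmas 3.1 and 3.3, which we now check.

*Lemma 3.1.* The first row has norm $\asymp1$. On $\{p,q\}^\perp$ the other rows form an $(m-1)\times(N-2)$ Gaussian matrix. The resulting block triangular form gives the singular value bounds.

We have $L=\mathbb Rp\oplus L'$, where $L'$ is uniform of codimension $m-1$ in $\{p,q\}^\perp$. Let $P=x\hat p+P'\in L$ with $P'\in L'$ and $\|P\|_F=1$. Since $Z^*p=-Z^*$, we have $\|Z^*\hat p\|_1\gtrsim\sqrt n$. So $\|Z^*P\|_1\gtrsim\sqrt n$ if $\|P'\|_F$ is below a small constant. Otherwise, $P'/\|P'\|_F$ lies within trace distance $O(\|Z^*P\|_1)$ of $\mathcal T+\mathbb Rp$. Then (6) and Gordon's theorem apply as before. The argument for $L^\perp$ is symmetric.

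*Lemma 3.3.* Write $vv^T=x\hat p+x'U$, with $U\perp p$ and $\|U\|_F=1$. Then $|x|\lesssim n^{-1/2}$, $|x'|\le1$ and $\|U\|_1\lesssim1$. By Lemma 2.5, the matrices in (7) and (8) satisfy the claimed bounds in the norm $|\cdot|$. So the term $x\hat p$ contributes no more than those bounds.

The estimates of Lemma 3.3 hold for this $U$, since they use only $\|U\|_F=1$ and $\|U\|_1\lesssim1$. Now
$$\mathcal AU=(q\bullet U)\,y/\|y\|^2+g,$$
where $g$ is Gaussian in $y^\perp$ and independent of the rest of $\mathcal A$. Apply Lemma 3.2 to the projection of $\lambda$ onto $y^\perp$. The omitted part of $(\mathcal AU)^T\lambda$ is $\lesssim\|\lambda\|/\sqrt n$. The omitted part of $N^{-1}\operatorname{div}\lambda$ is at most $\|\nabla\lambda\|/N$. Both are within the required bounds. □

Let $M\in\mathcal S$ be nonsingular, with eigenvalues $\mu_i$. The derivative $J_M$ of $M\mapsto M_+$ has $N$ eigenvalues $\pi_{ij}$, $i\le j$. They equal $1$ if $\mu_i,\mu_j>0$, equal $0$ if $\mu_i,\mu_j<0$, and equal $\mu_i/(\mu_i-\mu_j)$ if $\mu_i>0>\mu_j$. Let $e_m(M)$ be the probability that independent Bernoulli variables with these means sum to $m$.

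**Lemma 4.2.** *Let $\mathcal B$ be an event that is invariant under rotations of $\mathbb R^m$, and let $G$ be standard Gaussian in $\mathcal S$. For $z\in\mathbb R$, put $M=G+zI$. If $M$ is indefinite, define $a,a'>0$ and $Y$ by*
$$a-a'=z,\qquad \frac{\operatorname{tr}M_+}a+\frac{\operatorname{tr}M_-}{a'}=n,\qquad Y=\frac{M_+}a-\frac{M_-}{a'}.$$
*Take any $y$ with $\|y\|=\sqrt N/a'$. Then, with an absolute constant,*
$$\Pr(\mathcal B)\lesssim n^5\,\mathbb E\int_{-\|G\|}^{\|G\|}\|G\|\,e_m(M)\,\Pr\nolimits_{Y,y}(\mathcal B)^{1/2}\,dz.$$

**Proof:** In this proof only, rescale $\mathcal A$ to have $\mathrm N(0,1)$ entries, and rescale $y$ accordingly. The optimal $(Y,y)$ is a zero of the Gaussian field
$$(Y,y)\mapsto\big(\mathcal Ap,\ \operatorname{proj}_{p^\perp}(\mathcal A^Ty-q)\big)$$
on $\{\|Y\|_1=n\}\times\mathbb R^m$. Zeros with $Y$ singular or $Y=\pm I$ occur only for a null set of $\mathcal A$, by a dimension count. The density of the field at zero is
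$$(2\pi\|p\|_F^2)^{-m/2}(2\pi\|y\|^2)^{-(N-1)/2}e^{-\|q\|_F^2/(2\|y\|^2)}.$$

We compute its Jacobian at a zero. The map
$$(\dot Y,\dot y)\mapsto(\mathcal AJ_Y\dot Y,\ \mathcal A^T\dot y+(I-J_Y)\dot Y)$$
has, by the Cauchy–Binet formula, absolute determinant
$$\mathcal D=\sum_{|\mathcal I|=m}\det(\mathcal A_{\mathcal I})^2\prod_{\mathcal I}\pi_{ij}\prod_{\mathcal I^c}(1-\pi_{ij}).$$
Here the columns of $\mathcal A$ are taken in an eigenbasis of $J_Y$. The adjoint of this map sends $(y,-p)$ to $(-\operatorname{sgn}Y,0)$, which is normal to the domain and has length $\sqrt n$. Restricting to the tangent space and projecting onto $\mathbb R^m\times p^\perp$ therefore gives the Jacobian $\mathcal D\|p\|_F/\sqrt n$.

Put $a'=1/\|y\|$. Under $\Pr_{Y,y}$, the first row of $\mathcal A_{\mathcal I}$ has norm at most $a'\|q\|_F$. The other rows are independent centered Gaussians with a common covariance $\preceq I$. A standard Gaussian determinant of order $m-1$ has fourth moment $(m-1)!(m+1)!/2\le m!^2$. By the Cauchy–Schwarz inequality,
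$$\mathbb E_{Y,y}[\mathcal D1_{\mathcal B}]\le a'^2\|q\|_F^2\,m!\,e_m(Y)\Pr\nolimits_{Y,y}(\mathcal B)^{1/2}.$$

Apply the Kac–Rice formula [4, Ch. 6], which bounds $\Pr(\mathcal B)$ by the integral of the density times the conditional mean of the Jacobian on $\mathcal B$. Integrate $y$ in polar coordinates, and insert
$$1=I_m^{-1}\int_0^\infty a^m\|p\|_F^{m+1}e^{-a^2\|p\|_F^2/2}\,da,\qquad I_j=\int_0^\infty x^je^{-x^2/2}dx.$$
The unit sphere of $\mathbb R^m$ has area $(2\pi)^{m/2}/I_{m-1}$, and $I_mI_{m-1}=(m-1)!\sqrt{\pi/2}$. With $\delta_0$ the Dirac measure, the result is
$$\Pr(\mathcal B)\le\frac{2m}{(2\pi)^{N/2}}\int\|p\|_F^2\|q\|_F^2\,a^ma'^{N-m}e_m(Y)\,e^{-\|ap-a'q\|_F^2/2}\,\Pr\nolimits_{Y,y}(\mathcal B)^{1/2}\,\delta_0(\|Y\|_1-n)\,dY\,da\,da'.$$

Substitute $M=aY_+-a'Y_-$ and $z=a-a'$, so that $ap-a'q=M-zI=G$. The Jacobian of $Y\mapsto M$ is $\prod(a\pi_{ij}+a'(1-\pi_{ij}))$. Hence
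$$a^ma'^{N-m}e_m(Y)\,dY=e_m(M)\,dM.$$
Integrating out the Dirac measure contributes the factor
$$(\operatorname{tr}M_+/a^2+\operatorname{tr}M_-/a'^2)^{-1}\le\max(a,a')/n.$$
Finally, $e_m(M)=0$ unless $M$ is indefinite, in which case $|z|\le\|G\|$. Then $\min(a,a')\le\|M\|$ gives $\max(a,a')\le3\|G\|$. Also $\|p\|_F,\|q\|_F\le2n$. The lemma follows. □

**Theorem 4.1.** *For each $\delta>0$ there is $h_0>0$ with the following property. Let $h\in(0,h_0]$ and $n\ge n_0(h,\delta)$. In the uniform model, with probability at least $1-1/n$, all iterates of Algorithm 1 are strictly feasible, satisfy (17), and lie in $\mathcal N(\sqrt{1-h})$. On this event, for every $\epsilon\in(0,1/2]$, the duality gap is reduced by a factor $\epsilon$ within*
$$\Big\lceil\frac{\log(1+\frac12\log(1/\epsilon))}{\log(1+h)}\Big\rceil$$
*iterations.*

**Proof:** Here the constants depend only on $\delta$. The linear constraints hold in every iteration, since $b=\mathcal AI$ and $C=I$. Let $\mathcal B$ be the event that (17) fails for some $k$, and apply Lemma 4.2. We first discard three parts of the integral.

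1. By the local semicircle law [9], with probability at least $1-n^{-20}$ we have $\|G\|\le2\sqrt n$, and every interval of length 1 contains $O(\sqrt n)$ eigenvalues of $G$. The complement contributes $O(n^{-2})$.
2. The values of $z$ for which $M$ has an eigenvalue in $[-n^{-8},n^{-8}]$ have measure at most $2n^{-7}$. They contribute $O(n^{-3/2})$.
3. If the means $\pi_{ij}$ of $M$ satisfy $|\sum\pi_{ij}-m|>n^{3/2}$, then $e_m(M)\le e^{-2n}$ by Hoeffding's inequality [11]. This part is exponentially small.

Consider any remaining $(G,z)$, and let $r$ be the number of positive eigenvalues of $M$. Since $\sum\pi_{ij}\le rn$ and $N-\sum\pi_{ij}\le(n-r)n$, both $r$ and $n-r$ are at least $\delta n/3$. By part 1, there is a constant $c>0$ such that at least $\delta n/5$ eigenvalues of $M$ exceed $c\sqrt n$, and as many lie below $-c\sqrt n$.

Since $\|M\|\le4\sqrt n$, it follows that $\gtrsim n^2$ of the $\pi_{ij}$ are bounded away from 0 and 1. This proves (A2).

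It also follows that $\operatorname{tr}M_\pm\asymp n^{3/2}$, so $a,a'\asymp\sqrt n$. Hence $\|Y\|\lesssim1$ and $\|y\|\asymp\sqrt n$. The number of eigenvalues of $Y$ in $[-t,t]$ is $\lesssim tn+\sqrt n$, and it is zero for $t\le n^{-9}$. Thus (A1) holds with $\beta=1/18$ and $\kappa\lesssim1$.

Lemma 4.1 now gives $\Pr_{Y,y}(\mathcal B)\le e^{-n}$, so the remaining part of the integral is exponentially small. Altogether $\Pr(\mathcal B)=O(n^{-3/2})$. The iteration count follows as in Theorem 3.1. □
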